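\documentclass[11pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsfonts,mathtools}
\usepackage{algorithm,algpseudocode,enumerate,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\res}{res}
\newcommand{\A}{\mathcal{A}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title[Block Inversion over Algebras]{Block Inversion over Algebras: Near-Optimal Algorithms over Number Fields and the Optimality of Strassen's Formula in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the inversion of matrices over a finite-dimensional associative algebra $\A$ in characteristic zero by block algorithms. Like the Frobenius formula, such an algorithm works for generic inputs of every order $n$, and it is charged only for multiplications and inversions of $n\times n$ matrices over the base field. Over a number field, we prove that inversion in every algebra $\A$ costs as much as multiplication in $\A$, up to a factor $O_\varepsilon((\dim\A)^\varepsilon)$. We also prove that three known formulas use the least possible total number of operations: eight for Strassen's inversion of a $2\times2$ block matrix, five for Frobenius inversion, and five complex operations for the quaternion inversion of Chen, Uhlmann and Ye. For quaternion inversion by real operations we prove a lower bound of $13$, against the known upper bound of $19$.
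\end{abstract}

\maketitle

\section{Introduction}
The Frobenius formula inverts a complex matrix with two real inversions and three real multiplications. Strassen's formula \cite{Str69} inverts a $2\times2$ block matrix with two inversions and six multiplications of blocks. Dai, Lim and Ye \cite{DLY} extended the first formula to iterated quadratic field extensions, and Chen, Uhlmann and Ye \cite{CUY} extended it to the quaternions. In each case, inversion over an algebra is reduced to standard matrix routines over a smaller field, at a cost comparable to that of one multiplication over the algebra.

These examples raise two questions. Does every algebra have such a formula? And are the known formulas the shortest possible? We address both for \emph{block algorithms} in characteristic zero. These are straight-line programs that work for generic matrices of every order $n$, in which linear combinations are free, while multiplications and inversions have unit cost.

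Over number fields, and also over the real and $p$-adic fields, the answer to the first question is yes up to a subpolynomial factor. Theorem~\ref{thm:upper} shows that every associative algebra $\A$ of dimension $d$ over such a field satisfies
\[
\mult(\A)\le\inv(\A)\le C_\varepsilon\, d^{\varepsilon}\mult(\A).
\]
Here $\mult(\A)$ is the bilinear complexity of $\A$, $\inv(\A)$ is the least cost of a block algorithm for inversion, and $C_\varepsilon$ depends only on $\varepsilon>0$. The main case is that of a division algebra, where there are no blocks to which Strassen's recursion could be applied.

For the second question we prove a lower bound for all simple algebras (Theorem~\ref{thm:lower}), which is attained by the Frobenius formula. A refinement shows that Strassen's formula is optimal (Theorem~\ref{thm:strassen}). This is the counterpart, for the inversion formula of \cite{Str69}, of Winograd's theorem \cite{Win71} on its seven multiplications. The same method shows that the complex algorithm of \cite{CUY} is optimal in its total number of operations (Theorem~\ref{thm:quat}).

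Section~\ref{sec:back} reviews earlier work and lists the results we quote, and Section~\ref{sec:model} defines the model. The algorithm is given in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. We close with a comparison with existing methods and the cases that remain open.

\section{Background}\label{sec:back}
For real matrices $A$ and $B$, the Frobenius formula reads
\begin{equation}\label{eq:frob}
(A+iB)^{-1}=(A+BA^{-1}B)^{-1}-iA^{-1}B(A+BA^{-1}B)^{-1}.
\end{equation}
With $S=D-CA^{-1}B$, Strassen's formula reads
\begin{equation}\label{eq:strassen}
\begin{bmatrix}A&B\\C&D\end{bmatrix}^{-1}
=\begin{bmatrix}A^{-1}+(A^{-1}B)(S^{-1}CA^{-1})&-(A^{-1}B)S^{-1}\\-S^{-1}(CA^{-1})&S^{-1}\end{bmatrix}.
\end{equation}

Earlier lower bounds concern one kind of operation at a time. Reutenauer \cite{Reu96} proved that the inverse of an $r\times r$ matrix of noncommuting variables requires $r$ nested inversions, and the optimality theorem of \cite{CUY} also counts inversions only. The optimality of \eqref{eq:frob} is stated in \cite[Theorem~2.5]{DLY}. The argument there asserts that three multiplications are needed however many inversions are used. This assertion fails: by Hua's identity
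\[
B+BA^{-1}B=\bigl(B^{-1}-(A+B)^{-1}\bigr)^{-1},
\]
both $(A+BA^{-1}B)^{-1}$ and the imaginary part $-(B+AB^{-1}A)^{-1}$ can be computed with no multiplication. The two kinds of operation must therefore be counted together.

On the algorithmic side, inversion is classically reduced to multiplication for matrix algebras by \eqref{eq:strassen}, for field extensions by the fast Euclidean algorithm \cite[Chapter~3]{BCS}, and modulo nilpotent ideals by Newton's iteration. Caruso and Le Borgne \cite{CLB} developed fast arithmetic for skew polynomials, which applies to cyclic division algebras. They conjectured the optimal cost of skew multiplication. Chen and Ye \cite{CY} proved the matching lower bound and settled the split, Kummer and Artin--Schreier cases, and Ye, Cao and Qiu \cite{YCQ} settled the case of finite fields.

We write $\omega$ for the exponent of matrix multiplication, which is the same for all fields of characteristic zero \cite[Corollary~15.18]{BCS}. We use the following published results.
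\begin{enumerate}[(F1)]
\item If $\prod_i M_{n_i}(\Bbbk)$ has bilinear complexity $\rho$, then $\sum_i n_i^{\omega}\le\rho$ \cite{Sch81}.
\item For $\eta>0$ and all large $B$, there is a set $\Lambda\subseteq\{0,\dots,B-1\}$ with $|\Lambda|\ge B^{1-\eta}$ that contains no nontrivial three-term arithmetic progression \cite{SS42}.
\item Let $F$ be a number field, a finite extension of $\mathbb{Q}_p$, $\mathbb{R}$ or $\mathbb{C}$. Every finite-dimensional central division algebra over $F$ is \emph{cyclic}: it has the form $K[x;\sigma]/(x^m-a)$, where $K/F$ is a cyclic extension of degree $m$ with generator $\sigma$ and $a\in F^\times$ \cite[Chapters~13, 17 and~18]{Pierce}.
\item If $E$ is a division algebra over $\Bbbk$, of any dimension, then the free product $E\langle Y\rangle=E*_{\Bbbk}\Bbbk\langle Y\rangle$ embeds in a division algebra over $\Bbbk$ \cite[Chapter~5]{Cohn}.
\end{enumerate}
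Here $S[x;\sigma]$ denotes the skew polynomial ring in which $xs=\sigma(s)x$ for $s\in S$. For example, $\mathbb{H}=\mathbb{C}[j;\sigma]/(j^2+1)$, where $\sigma$ is conjugation.

\section{Matrices over Algebras}\label{sec:model}
Throughout, $\Bbbk$ is a field of characteristic zero and $\A$ is a unital associative $\Bbbk$-algebra with basis $e_1,\dots,e_d$. A matrix $Z\in M_n(\A)$ is given by its coordinates:
\[
Z=e_1X_1+\dots+e_dX_d,\qquad X_a\in M_n(\Bbbk).
\]
We write $\mult(\A)$ for the bilinear complexity (tensor rank) of $\A$ over $\Bbbk$. Two elements of $M_n(\A)$ can be multiplied with $\mult(\A)$ multiplications in $M_n(\Bbbk)$.

A \emph{block algorithm} is a finite list of operations that does not depend on $n$. Each operation multiplies two operands or inverts one operand. Operands and outputs are $\Bbbk$-linear combinations of the identity matrix, the inputs $X_a$ and the results of earlier operations. The algorithm \emph{inverts $\A$} if, for every $n\ge1$, it returns the coordinates of $Z^{-1}$ on a nonempty Zariski open subset of $M_n(\A)$. We write $\inv(\A)$ for the least number of operations in such an algorithm.

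By density, such an algorithm is correct wherever it is defined. We call an input $Z_0\in\A$ of order $n=1$ at which it is defined a \emph{base point}. Conversely, a program that has a base point and is correct wherever it is defined inverts $\A$, since it is defined at $Z_0I_n$.

\begin{lemma}\label{lem:basic}
Suppose that a block algorithm with $s$ operations and base point $Z_0$ inverts $\A$.
\begin{enumerate}[(a)]
\item Any unit of $\A$ can be made a base point without extra operations.
\item Let $\delta=\sum_a e_a\delta_a$, where the $\delta_a$ are noncommuting variables. Run on $Z_0+\delta$ over the ring of formal power series in the $\delta_a$, the algorithm returns $(Z_0+\delta)^{-1}$.
\item We have $s\ge\mult(\A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $Z^{-1}=(gZ)^{-1}g$ with a suitable unit $g\in\A$. Multiplication by $g$ is linear in the coordinates.

For (b), every inverted series has a nonzero constant term, so the computation is defined. Modulo words of length $N$ it takes place in a finite-dimensional algebra, hence in a matrix algebra, where it is correct. This holds for every $N$.

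Part (c) is Strassen's argument for eliminating divisions \cite{Str73}. Take $Z_0=1$. The quadratic part of each result is a linear combination of earlier quadratic parts and of one product of two linear forms. The quadratic part of $(1+\delta)^{-1}$ is $\delta^2$. Thus the coordinates of $\delta^2$ are linear combinations of $s$ products of linear forms. Since the variables do not commute, this is a decomposition of the multiplication tensor into $s$ terms of rank at most one.
\end{proof}

We remark that genericity can be removed at twice the cost by one random scalar $\lambda$. Take base point $1$, let $Z$ be any invertible matrix, and use
\[
\bigl(1-(1+Z/\lambda)^{-1}\bigr)^{-1}=1+\lambda Z^{-1}.
\]
The two inverted matrices equal $1$ at $\lambda=\infty$ and at $\lambda=0$, respectively. Hence both calls are defined for all but finitely many $\lambda\in\Bbbk$.

\section{Inverting Matrices over Algebras}\label{sec:upper}
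Field extensions and cyclic algebras both have the form $S[x;\sigma]/(f)$. We treat such rings first and then pass to arbitrary algebras. Implied constants in this section depend only on $\varepsilon$.

\subsection{The algorithm for skew polynomial quotients}
In the next two lemmas, $S$ is any $\Bbbk$-algebra and $\sigma$ is an automorphism of $S$. We count multiplications and inversions in $S$, while $\Bbbk$-linear combinations and applications of $\sigma^{\pm1}$ are free.

We need a multiplication bound of the kind studied in \cite{CLB,CY,YCQ}, but with a noncommutative coefficient ring, so we include a proof. It combines banded matrices as in \cite{CY}, progression-free sets as in \cite{CW}, and Sch\"onhage's recursion on batches of products \cite{Sch81}.

\begin{lemma}\label{lem:skew}
Two elements of $S[x;\sigma]$ of degree less than $e$ can be multiplied with $O(e^{\omega-1+\varepsilon})$ multiplications in $S$. If $\sigma$ is the identity, then $2e-1$ multiplications suffice.
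\end{lemma}
\begin{proof}
The second statement follows by evaluation and interpolation at rational points. For the first, put $\eta=\varepsilon/3$. Fix $B$ so large that $B^\eta\ge2$, that a set $\Lambda$ as in (F2) exists, and that $\rho=\mult(M_{4B}(\mathbb{Q}))\le B^{\omega+\eta}$. Let $N=|\Lambda|$.

We first compute $N$ products $u_\nu v_\nu$, $\nu\in\Lambda$, of polynomials of degree less than $B$. Write $[u]_c$ for the coefficient of $x^c$ in $u$, which is zero for $c<0$. For $0\le i,j,l<4B$, define
\[
U_{ij}=\sum_{\mu\in\Lambda}2^{\mu i}\sigma^i([u_\mu]_{j-i}),\qquad
V_{jl}=\sum_{\nu\in\Lambda}2^{\nu l}\sigma^j([v_\nu]_{l-j}).
\]
The matrix product $UV$ costs $\rho$ multiplications in $S$. Since $[uv]_c=\sum_a[u]_a\sigma^a([v]_{c-a})$, for $0\le i,c<2B$ we have
\[
\sigma^{-i}\bigl((UV)_{i,i+c}\bigr)=F_c(2^i),\qquad\text{where}\quad
F_c(z)=\sum_{\mu,\nu\in\Lambda}2^{\nu c}[u_\mu v_\nu]_c\,z^{\mu+\nu}.
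\]
The polynomial $F_c$ has degree less than $2B$, so interpolation recovers it at no cost. As $\Lambda$ is progression-free, its coefficient of $z^{2\nu}$ is $2^{\nu c}[u_\nu v_\nu]_c$. This gives all $N$ products.

Now let $T_t$ be the cost of $N$ products of polynomials of degree less than $B^t$, uniformly in $(S,\sigma)$. Put $S'=S[y;\sigma^B]$ and extend $\sigma$ to $S'$ by $\sigma(y)=y$. Then $y\mapsto x^B$ defines a homomorphism $S'[x;\sigma]\to S[x;\sigma]$. A polynomial of degree less than $B^t$ lifts to one of degree less than $B$ in $x$ and less than $B^{t-1}$ in $y$. The construction above, applied to $S'$, therefore gives
\[
T_t\le\lceil\rho/N\rceil\,T_{t-1}\le B^{\omega-1+3\eta}\,T_{t-1},\qquad T_0=N.
\]
Taking $t=\lceil\log_Be\rceil$ completes the proof.
\end{proof}

Let $f\in\Bbbk[x]$ be monic of degree $m$ and central in $S[x;\sigma]$, and let $Z\in S[x;\sigma]$ have degree less than $m$. Put $r_0=f$ and $r_1=Z$. We regard $r_j$ as having degree $m-j$, and write $c_j=[r_j]_{m-j}$ and $c_j'=[r_j]_{m-j-1}$. If $1\le j<m$ and $c_j$ is invertible, set
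\begin{equation}\label{eq:step}
\alpha_j=c_{j-1}\sigma(c_j^{-1}),\quad
q_j=\alpha_jx+\bigl(c_{j-1}'-\alpha_j\sigma(c_j')\bigr)c_j^{-1},\quad
Q_j=\begin{bmatrix}0&1\\1&-q_j\end{bmatrix}.
\end{equation}
Then $r_{j+1}=r_{j-1}-q_jr_j$ has degree at most $m-j-1$, and $(r_j,r_{j+1})^{\mathsf T}=Q_j(r_{j-1},r_j)^{\mathsf T}$. Algorithm~\ref{alg:half} multiplies these matrices by the usual half-gcd recursion.

\begin{algorithm}[!htbp]
\caption{$\textsc{Steps}(j,e)$}\label{alg:half}
\begin{algorithmic}[1]
\Require the $2e$ leading coefficients of $r_{j-1}$ and of $r_j$, padded with zeros if necessary
\Ensure $Q_{j+e-1}\cdots Q_j$
\State if $e=1$, compute $Q_j$ by \eqref{eq:step} and return it.
\State set $e_1=\lfloor e/2\rfloor$ and $e_2=e-e_1$, and compute $M=\textsc{Steps}(j,e_1)$.
\State apply $M$ to the truncated pair to get the $2e_2$ leading coefficients of $r_{j+e_1-1}$ and $r_{j+e_1}$.
\State \Return $\textsc{Steps}(j+e_1,e_2)\cdot M$.
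\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:euclid}
Let $S$ be finite-dimensional. Whenever $c_1,\dots,c_m$ are invertible, the inverse of $Z$ in $S[x;\sigma]/(f)$ is obtained with $m$ inversions and $O(m^{\omega-1+\varepsilon})$ multiplications in $S$. If $\sigma$ is the identity, then $O(m\log 2m)$ multiplications suffice. Moreover, there is $Z\in\Bbbk[x]$ for which all $c_j$ are nonzero scalars.
\end{lemma}
\begin{proof}
For $t\ge2$, the $t$ leading coefficients of $r_{j-1}$ and $r_j$ determine $q_j$ and the $t-2$ leading coefficients of $r_{j+1}$. By induction, replacing all but the $2e$ leading coefficients by zero changes neither the next $e$ quotients nor the coefficients required in line~3. Hence Algorithm~\ref{alg:half} is correct.

A truncated polynomial is a polynomial of degree less than $2e$ multiplied on the right by a power of $x$. Apart from the recursive calls, lines~3 and~4 therefore need $O(1)$ products of polynomials of degree $O(e)$. Each call with $e=1$ needs one inversion and three multiplications. With $M=Q_{m-1}\cdots Q_1$ we have $c_m=r_m=M_{21}f+M_{22}Z$. Thus $c_m^{-1}M_{22}$ is a left inverse of $Z$ modulo $f$, and so it is the inverse. The operation counts follow from Lemma~\ref{lem:skew}.

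Finally, let $Z\in\Bbbk[x]$, and suppose that $c_j$ is the first of $c_1,\dots,c_m$ to vanish. Then $r_j\equiv vZ\pmod f$ for some $v\in\Bbbk[x]$ of degree exactly $j-1$. Consider the linear map that sends a polynomial $v$ of degree less than $j$ to the coefficients of $x^{m-j},\dots,x^{m-1}$ in $vZ\bmod f$. We have just found a nonzero vector in its kernel. Its determinant is a polynomial in $Z$ that does not vanish at $Z=x^{m-j}$. Since $\Bbbk$ is infinite, some $Z$ makes all $m$ of these determinants nonzero.
\end{proof}

\subsection{The algorithm for an arbitrary algebra and its complexity}
We now substitute algorithms into one another. At a base point of the outer algorithm, each inner inversion is called on a fixed unit. By Lemma~\ref{lem:basic}(a) we may make that unit a base point of the inner algorithm. The composite then has a base point, so it inverts the algebra in question.

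\begin{proposition}\label{prop:simple}
Let $\Bbbk$ be any field of characteristic zero.
\begin{enumerate}[(a)]
\item A field extension of $\Bbbk$ of degree $m$ is inverted by a block algorithm with $m$ inversions and $O(m\log 2m)$ multiplications.
\item Let $D$ be a cyclic division algebra of dimension $m^2$ over its center $F$, and let $[F:\Bbbk]=t$. Then $M_r(D)$ is inverted by a block algorithm over $\Bbbk$ with $trm^2$ inversions and $O(t\log(2t)\,(rm)^{\omega+\varepsilon})$ operations in total.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), write the extension as $\Bbbk[x]/(f)$ and apply Lemma~\ref{lem:euclid} with $S=M_n(\Bbbk)$. A multiplication over the extension costs $2m-1$ multiplications, by Lemma~\ref{lem:skew}.

For (b), we first count operations over $F$. We have $M_n(D)=M_n(K)[x;\sigma]/(x^m-a)$, and $\sigma$ is $F$-linear in the coordinates. By (a) and Lemmas~\ref{lem:skew} and~\ref{lem:euclid}, a multiplication in $M_n(D)$ costs $O(m^{\omega+\varepsilon})$ multiplications. An inversion in $M_n(D)$ costs $m^2$ inversions and
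\[
m\cdot O(m\log 2m)+(2m-1)\cdot O(m^{\omega-1+\varepsilon})=O(m^{\omega+\varepsilon})
\]
multiplications. Recursive use of \eqref{eq:strassen}, with base point $1$, inverts an $r\times r$ matrix over $M_n(D)$ with $r$ inversions and $O(r^{\omega+\varepsilon})$ multiplications in $M_n(D)$. This gives $rm^2$ inversions and $O((rm)^{\omega+\varepsilon})$ operations over $F$. Applying (a) to $F/\Bbbk$ gives the result.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $\Bbbk$ be a number field, a finite extension of $\mathbb{Q}_p$, $\mathbb{R}$ or $\mathbb{C}$. Then every unital associative $\Bbbk$-algebra $\A$ of dimension $d$ satisfies
\[
\mult(\A)\le\inv(\A)\le C_\varepsilon\,d^{\varepsilon}\mult(\A).
\]
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lem:basic}(c). Let $J$ be the radical of $\A$. Write $\A/J=\prod_i\A_i$, where $\A_i$ is simple of dimension $n_i^2$ over a center of degree $t_i$ over $\Bbbk$. By (F3), Proposition~\ref{prop:simple} applies to every $\A_i$. Since $t_in_i^2\le d$, it gives
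\[
\inv(\A/J)=O\Bigl(d^{\varepsilon}\sum\nolimits_i t_in_i^{\omega}\Bigr).
\]
Over the algebraic closure, $\A/J$ becomes $\prod_iM_{n_i}(\overline{\Bbbk})^{t_i}$. Bilinear complexity does not increase under extension of scalars or passage to a quotient. Hence (F1) yields $\sum_it_in_i^\omega\le\mult(\A)$.

Now invert $Z$ modulo $J$ and lift the result linearly to $Y_0\in M_n(\A)$. Newton's iteration $Y_{l+1}=Y_l(2-ZY_l)$ satisfies $1-ZY_{l+1}=(1-ZY_l)^2$. As $J^d=0$, it reaches $Z^{-1}$ after $\lceil\log_2d\rceil$ steps, each of which costs $2\mult(\A)$ multiplications.
\end{proof}

\section{Optimality of Inversion Formulas}\label{sec:lower}
The idea is to run an algorithm on singular inputs over division algebras and to record how far it gets. We show that raising the rank of the input by one lets it proceed for at least three more operations.

\subsection{A lower bound for simple algebras}
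Let $\A=M_r(D)$, where $D$ is a finite-dimensional division algebra over $\Bbbk$, and let $h=r\dim_\Bbbk D$ be the dimension of the simple $\A$-module. Fix a block algorithm $P$ that inverts $\A$, with $s$ operations and base point $Z_0$. Let $P_j$ consist of its first $j$ operations. We count $1$ and the inputs among the results of $P_j$.

A \emph{point} is an element $Z\in\A\otimes_\Bbbk E$, where $E$ is a division algebra over $\Bbbk$, of any dimension, that contains $D^{\op}$. Its coordinates lie in $E$, so we may try to run $P_j$ on it. Its \emph{rank} is its rank as an endomorphism of the right $E$-space $D^r\otimes_\Bbbk E\cong E^h$. An invertible point has rank $h$.

Let $t$ be a central variable. For each $\lambda\in\Bbbk$, the division algebra $E(t)$ embeds in $E((t-\lambda))$. This gives two specialization rules for $Z(t)\in\A\otimes E(t)$, which we use without further comment.
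\begin{itemize}
\item If $Z(t)$ has no pole at $\lambda$ and $P_j$ is defined at $Z(\lambda)$, then $P_j$ is defined at $Z(t)$. Its results have no pole at $\lambda$ and specialize to the results at $Z(\lambda)$.
\item If $P_j$ is defined at $Z(t)$, then it is defined at $Z(\lambda)$ for all but finitely many $\lambda\in\Bbbk$. Indeed, a nonzero element of $E(t)$ has finitely many zeros and poles in $\Bbbk$.
\end{itemize}
In particular, $P$ returns $Z^{-1}$ at every point $Z$ at which it is defined. To see this, substitute $\delta=t(Z-Z_0)$ in Lemma~\ref{lem:basic}(b) to obtain an identity over $E(t)$, and specialize at $t=1$.

\begin{lemma}\label{lem:rankone}
Suppose that $P_j$ is defined at a point $Z$ of rank $\tau$. Let $F$ be a noncommutative polynomial over $\Bbbk$ in the results of $P_j$, with $F(Z_0)\ne0$. Then there is a point of rank at most $\tau+1$ at which $P_j$ is defined and $F\ne0$.
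\end{lemma}
\begin{proof}
We first construct a perturbation of rank one. The algebra $D\otimes_\Bbbk D^{\op}$ is semisimple, and $D$ is a right module over it of dimension one over $D^{\op}$. This module is isomorphic to a right ideal. So there is $c\ne0$ with
\[
c\,(D\otimes D^{\op})=c\,(1\otimes D^{\op}),
\]
and left multiplication by $c$ has rank one. Let $U\subseteq D$ be the smallest subspace with $c\in U\otimes D^{\op}$. The displayed equation gives $UD\subseteq U$, so $U=D$. Hence the coordinates $c_a\in D^{\op}$ of $c$ in a basis of $D$ are linearly independent over $\Bbbk$.

Let $Z$ be defined over $E$. Take new variables $p_1,\dots,p_r,q_1,\dots,q_r$, and embed $E\langle p,q\rangle$ in a division algebra $E'$ by (F4). The point $C=(p_i\,c\,q_l)_{i,l\le r}$ factors through $c$, so it has rank at most one. Its coordinates are the elements $p_ic_aq_l$.

Let $\delta$ have free variables $\delta_{ial}$ as its coordinates, and let $\Delta$ be their span. The substitution $\delta_{ial}\mapsto p_ic_aq_l$ is an injective homomorphism $E\langle\delta\rangle\to E\langle p,q\rangle$. Indeed, the part of degree $N$ of $E\langle\delta\rangle$ is $E\otimes(\Delta\otimes E)^{\otimes N}$. On it the substitution is a tensor product of identity maps of $E$ and copies of the injective linear map $\delta_{ial}\mapsto p_i\otimes c_a\otimes q_l$.

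Since $P_j$ is defined at $Z$, we can form the series $F(Z+t\delta)\in E\langle\delta\rangle[[t]]$. It is nonzero: setting $\delta=Z_0-Z$ turns it into the expansion of an element of $E(t)$ whose value at $t=1$ is $F(Z_0)\ne0$. By injectivity, $F(Z+tC)\ne0$. Thus $Z+tC$, over $E'(t)$, is the required point.
\end{proof}

Let $\ell(j)$ be the least rank of a point at which $P_j$ is defined. Then $\ell$ is nondecreasing, $\ell(0)=0$ and $\ell(s)=h$. It can increase only at an inversion. We put $\ell(j)=h$ for $j>s$.

\begin{lemma}\label{lem:three}
If operation $j$ is an inversion, then $\ell(j+2)\le\ell(j-1)+1$.
\end{lemma}
\begin{proof}
Let $R$ be the ring of polynomials in the results of $P_{j-1}$, and let operation $j$ return $p^{-1}$, where $p\in R$. Let $g$ be the result of operation $j+1$. Each of its operands has the form $a+\alpha p^{-1}$ with $a\in R$ and $\alpha\in\Bbbk$.

If $g$ is a product, then $pgp\in R$, and we put $q=p$. If $g=(a+\alpha p^{-1})^{-1}$, we put $q=ap+\alpha\in R$, so that $g=pq^{-1}$. In both cases $pgq\in R$. Hence every operand $f=b+\beta p^{-1}+\gamma g$ of operation $j+2$ satisfies $pfq\in R$.

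If operation $j+2$ inverts $f$, take $F=pq\cdot(pfq)$. Otherwise take $F=pq$, and take $F=p$ if $j=s$. Then $F\in R$ and $F(Z_0)\ne0$. All operations up to $j+2$ are defined at any point at which $P_{j-1}$ is defined and $F\ne0$. Now apply Lemma~\ref{lem:rankone}.
\end{proof}

\begin{lemma}\label{lem:last}
If $\ell(j)<h$, then $s-j\ge\dim\A$.
\end{lemma}
\begin{proof}
Otherwise there is a nonzero linear form $\varphi$ on $\A$ whose value on the output is a linear combination of the results of $P_j$. Let $Z$ be a point of rank less than $h$ at which $P_j$ is defined, and put $Z(t)=Z+t(Z_0-Z)$. Then $Z(t)$ is invertible over $E(t)$, and its inverse has a pole at $t=0$. Let $\Pi\ne0$ be the coefficient of the lowest power of $t$ in this inverse.

Fix $a,b\in\A$, and put $g=(1+\lambda a)^{-1}$ and $g'=(1+\lambda b)^{-1}$. For all but finitely many $\lambda\in\Bbbk$, the program $P_j$ is defined at $gZg'$ and $P$ is defined at $gZ_0g'$. Running $P$ on $gZ(t)g'$ then shows that $\varphi\bigl((1+\lambda b)Z(t)^{-1}(1+\lambda a)\bigr)$ has no pole at $t=0$. Therefore $\varphi\bigl((1+\lambda b)\Pi(1+\lambda a)\bigr)=0$ for infinitely many $\lambda$, and the coefficient of $\lambda^2$ gives $\varphi(b\Pi a)=0$.

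Expand $\Pi$ in a $\Bbbk$-basis of $E$ and let $\pi\in\A$ be a nonzero coefficient. We have shown that $\varphi$ vanishes on $\A\pi\A=\A$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\A$ be a finite-dimensional simple algebra over a field of characteristic zero, and let $h$ be the dimension of its simple module. Every block algorithm that inverts $\A$ has at least $\dim\A+3(h-1)$ operations, of which at least $h$ are inversions.
\end{theorem}
\begin{proof}
For $1\le\tau\le h$, let $j_\tau$ be the least $j$ with $\ell(j)\ge\tau$. Operation $j_\tau$ is an inversion and $\ell(j_\tau-1)\le\tau-1$. Lemmas~\ref{lem:three} and~\ref{lem:last} give
\begin{equation}\label{eq:gaps}
j_1\ge1,\qquad j_{\tau+1}\ge j_\tau+3\quad(1\le\tau<h),\qquad s\ge j_h-1+\dim\A.
\end{equation}
Both claims follow.
\end{proof}

For $\A=M_r(\Bbbk)$, the bound on inversions already follows from \cite{Reu96}. It shows that the algorithms of Proposition~\ref{prop:simple} use as few inversions as possible.

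\begin{corollary}\label{cor:frob}
In characteristic zero, a division algebra $D$ of dimension $d$ has $\inv(D)\ge4d-3$. In particular, $\inv(K)=5$ for every quadratic field extension $K$, and $\inv(\mathbb{H})\ge13$ over $\mathbb{R}$.
\end{corollary}

The upper bound of five is \eqref{eq:frob} and its version for other quadratic extensions in \cite{DLY}.

\subsection{Strassen's formula and the quaternion formula}
For $\A=M_2(\Bbbk)$, Theorem~\ref{thm:lower} gives seven operations. Seven do suffice when $n=1$, by Cramer's rule. To exclude seven for block algorithms, we use \eqref{eq:gaps} to identify the first operation and only then set $n=1$.

For $n=1$ the results are rational functions of commuting variables $x_{11},x_{12},x_{21},x_{22}$. Let $\Gamma$ be the irreducible cone $\det=0$. Let $\mathcal{O}$ be the ring of rational functions without a pole along $\Gamma$, and write $w|_\Gamma$ for the restriction of $w\in\mathcal{O}$. No nonzero linear form vanishes on $\Gamma$. Hence the four entries of the inverse matrix are linearly independent modulo $\mathcal{O}$.

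\begin{lemma}\label{lem:cone}
Let $p,p'$ be nonzero linear forms with a common zero outside $\Gamma$. Let $W$ be the span of $1$, the four variables, $1/p$ and $1/p'$. If $w_0,w_1,w_2\in W$ and $w_0+w_1w_2$ vanishes on $\Gamma$, then $w_0+w_1w_2=0$.
\end{lemma}
\begin{proof}
Since $\Gamma$ is a cone, the homogeneous components vanish on it separately. Their degrees lie between $-2$ and $2$. The components of degree $\pm1$ have linear numerators, and those of degree $\pm2$ have numerators that are products of two linear forms. So all four are zero. The component of degree zero has the form $(lp+l'p')/(pp')$ with $l,l'$ linear. Its numerator is a scalar multiple of $\det$, and evaluation at the common zero shows that the scalar is zero.
\end{proof}

The hypothesis holds whenever $p'=p$, because $\Gamma$ contains no hyperplane.

\begin{theorem}\label{thm:strassen}
Over a field $\Bbbk$ of characteristic zero, every block algorithm that inverts $M_2(\Bbbk)$ has at least eight operations. Hence Strassen's formula \eqref{eq:strassen} is optimal.
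\end{theorem}
\begin{proof}
Suppose that $s\le7$. By \eqref{eq:gaps} we have $s=7$ and $j_1=1$. So the first operation is undefined at $Z=0$, which means that it inverts a nonzero linear form $p$.

Set $n=1$. Let $g_j$ be the result of operation $j$, and let $W_j$ be the span of $1$, the variables and $g_1,\dots,g_j$. By Lemma~\ref{lem:cone}, restriction to $\Gamma$ is injective on $W_1$, so $g_2\in\mathcal{O}$. If $g_2$ is a product, every element of $W_2$ has the form considered in that lemma. If $g_2=1/w$, the same holds after multiplication by $w$. Thus restriction is injective on $W_2$, and so $W_3\subseteq\mathcal{O}$.

The four outputs are independent modulo $\mathcal{O}$, and only four operations remain. Therefore $W_7$ is the direct sum of $W_3$ and the span of the outputs. Consequently $W_7\cap\mathcal{O}=W_3$, every $w\in W_7$ has at most a simple pole along $\Gamma$, and
\[
\res(w)=(w\det)|_\Gamma
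\]
is a linear form on $\Gamma$. Moreover, $\res(g_4),\dots,\res(g_7)$ form a basis of the linear forms.

Since $g_4$ has a pole, it equals $1/f$ for some $f\in W_3$ that vanishes on $\Gamma$. As restriction is injective on $W_2$, its kernel on $W_3$ is exactly $\Bbbk f$. Hence $W_3|_\Gamma$ has dimension at most seven. It contains four independent functions of degree $1$ and the function $1/p$ of degree $-1$. Its homogeneous elements of degree zero therefore form a space of dimension at most two, which is spanned by $1$ and some function $u$.

Let $5\le j\le7$. If $g_j=1/w$, then $w$ vanishes on $\Gamma$, so $w\in\Bbbk f$ and $g_j\in\Bbbk g_4$. This contradicts the independence of the residues. So $g_j$ is a product $ww'$ of elements of $W_{j-1}$. It has a simple pole, so one factor, say $w'$, has a simple pole and the other lies in $W_3$. Then
\[
\res(g_j)=w|_\Gamma\cdot\res(w').
\]
Thus $w|_\Gamma$ is a ratio of linear forms, and so it lies in the span of $1$ and $u$.

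By induction, every linear form on $\Gamma$ lies in $\res(g_4)\,\Bbbk[u]$. Hence $x_{12}/x_{11}$ and $x_{21}/x_{11}$ both lie in $\Bbbk(u)$. This is impossible, since they are algebraically independent on $\Gamma$.
\end{proof}

Finally we turn to \cite[Algorithm~1]{CUY}, which inverts a quaternion matrix with two complex inversions and three complex multiplications. In that setting entrywise conjugation is free, so Theorem~\ref{thm:strassen} alone gives only four operations.

\begin{theorem}\label{thm:quat}
Consider a straight-line program that inverts a generic $A+iB+jC+kD\in M_n(\mathbb{H})$ for every $n\ge1$, using multiplications and inversions in $M_n(\mathbb{C})$ together with any number of complex linear combinations and conjugations. It has at least five multiplications and inversions in total. Hence Algorithm~1 of \cite{CUY} is optimal.
\end{theorem}
\begin{proof}
Follow each operation by its conjugate. This removes the need for conjugation, and gives a program over $\mathbb{C}$ whose operations come in pairs, each pair using only results of earlier pairs. By Zariski density of the real inputs, it is a block algorithm that inverts $\mathbb{H}\otimes_{\mathbb{R}}\mathbb{C}\cong M_2(\mathbb{C})$. For $n=1$ we have $\det=A^2+B^2+C^2+D^2$.

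Suppose that there are at most four pairs. For $\tau=1,2$, let $i_\tau$ be the first pair after which $\ell\ge\tau$. Pair $i_1$ returns two inverses $p^{-1}$ and $p'^{-1}$. Each operand of the next pair has the form $f=b+\beta p^{-1}+\beta'p'^{-1}$, so $pfp'$ is a polynomial in the results preceding pair $i_1$. Apply Lemma~\ref{lem:rankone} to the product of $p$, $p'$ and the elements $pfp'$ for the inverted operands $f$. It shows that $i_2\ge i_1+2$. By Lemma~\ref{lem:last}, there are at least two pairs from pair $i_2$ onward. Hence there are exactly four pairs, and $i_1=1$.

Set $n=1$, and let $W_i$ now be the span of all results up to pair $i$. The forms $p$ and $p'$ are linear and conjugate. The equation $p=0$ imposes at most two real conditions on four real variables, so $p$ and $p'$ have a nonzero real common zero. This zero lies outside $\Gamma$, so Lemma~\ref{lem:cone} applies to $W_1$. In particular, restriction is injective on $W_1$, and so $W_2\subseteq\mathcal{O}$.

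The last four results must be independent modulo $\mathcal{O}$. So the third pair inverts two linearly independent elements $f,f'\in W_2$ that vanish on $\Gamma$. Their span meets $W_1$ trivially, and $\dim W_2/W_1\le2$. Hence $W_2=W_1\oplus\mathbb{C}f\oplus\mathbb{C}f'$, and neither result of the second pair lies in $W_1$.

Let $g$ be one of these results. There is $w\in W_1$ such that $g-w$ is nonzero and vanishes on $\Gamma$. Either $g=w_1w_2$ or $g=1/w_1$, with $w_1,w_2\in W_1$. Accordingly $w_1w_2-w$ or $1-w_1w$ contradicts Lemma~\ref{lem:cone}.
\end{proof}

\section{Comparison with existing methods}
Two standard methods discussed in \cite{CUY} extend to a central division algebra of dimension $m^2$. The regular representation generalizes the real method and costs $m^{2\omega+o(1)}$ operations. Extension to a maximal subfield generalizes the complex method and costs $m^{\omega+1+o(1)}$. For cyclic algebras and $n=1$, the Euclidean algorithm with the arithmetic of \cite{CLB} has exponent $1+4/(5-\omega)$. That bound counts linear operations too, and ours does not. With the recent bound $\omega\le9/4$ \cite{OAI}, these three exponents become $4.5$, $3.25$ and about $2.455$, while Proposition~\ref{prop:simple} gives $2.25$.

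Table~\ref{tab} summarizes the comparison. The earlier lower bounds $3$, $7$ and $8$ shown there are the bilinear complexities of the algebras (see \cite{BCS,Win71}), which apply by Lemma~\ref{lem:basic}(c). For field extensions, our upper bound is the block version of a classical result.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
Algebra & Earlier bounds & Present bounds\\
\midrule
quadratic field & $3$ to $5$ (see Section~\ref{sec:back}) & exactly $5$\\
$M_2(\Bbbk)$ & $7$ to $8$ & exactly $8$\\
$\mathbb{H}$, complex operations & at most $5$ & exactly $5$\\
$\mathbb{H}$, real operations & $8$ to $19$ & $13$ to $19$\\
field of degree $m$ & $O(m^{\log_23})$ if iterated quadratic \cite{DLY} & $4m-3$ to $O(m\log m)$\\
cyclic division, dimension $m^2$ & $m^{1+4/(5-\omega)+o(1)}$ for $n=1$ & $m^{\omega}$ to $O(m^{\omega+\varepsilon})$\\
\bottomrule
\end{tabular}
\medskip
\caption{Total number of multiplications and inversions, in characteristic zero.}\label{tab}
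\end{table}

The upper bound $19$ consists of four inversions and fifteen multiplications \cite[Section~4.2]{CUY}. Algorithm~2 of that paper is stated to use thirteen multiplications. That count is obtained when $A^{-1}B$ and $W_1^{-1}W_2$ are each charged as a single inversion, whereas our model charges two operations for each.

\section{Discussion}
For block algorithms over number fields, inversion in any finite-dimensional associative algebra costs at most a subpolynomial factor more than multiplication. The two costs are nevertheless different. For a field extension of degree $m$, multiplication takes $2m-1$ operations and inversion takes at least $4m-3$.

Three questions are not settled here. First, we do not determine the number of real operations needed for quaternion inversion, which lies between $13$ and $19$. Second, we do not know whether the factor $\log m$ for field extensions is necessary. Third, we do not prove Theorem~\ref{thm:upper} over arbitrary fields of characteristic zero. Its proof uses the hypothesis on the field only through (F3), so the missing case is that of division algebras that are not cyclic.

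\end{document}
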